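\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ov}{\operatorname{ov}}

\title{The Best Possible Exponent of Pattern Backtracking on Sparse Random
Instances of the Workflow Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exponent of Pattern Backtracking on Sparse Random Instances}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem (WSP) is to assign $k$ steps to authorised
users so that given constraints hold. The Pattern Backtracking algorithm of
Karapetyan, Gagarin and Gutin builds partitions of the steps one step at a time,
and a heuristic chooses the next step separately in each branch. We determine the
best exponent that any heuristic can achieve on sparse instances from the random
generator used to evaluate this algorithm. These instances have
$\lceil\Delta k\rceil$ at-most and $\lceil\Delta k\rceil$ at-least constraints,
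for a fixed $\Delta\ge1$, and $e$ not-equals constraints, where $e/k\to\infty$
and $e=o(k^{3/2})$. With high probability, the smallest search tree has
$k^{\beta+o(k)}$ nodes, where $\beta=\Theta(k)$ is an explicit min-max parameter
of the at-most constraints alone. The lower bound uses no complexity assumption.
It holds for all heuristics, even with exact authorisation tests and a lookahead
of $o(k)$ steps. The upper bound is attained by one fixed order of the steps, so
dynamic ordering does not improve the exponent. For $1\le\Delta\le1.4$ we show
that $0.009k\le\beta\le0.1k$, whereas branching on constraints refutes the same
instances in time $O^*(6^k)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the \emph{workflow satisfiability problem} (WSP) has a set $S$ of
$k$ \emph{steps}, a set $U$ of $n$ \emph{users}, an \emph{authorisation list}
$A(u)\subseteq S$ for each user $u$, and a collection of \emph{constraints}. It is
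\emph{satisfiable} if some map $\pi:S\to U$ meets all the constraints and has
$s\in A(\pi(s))$ for every step $s$. The problem comes from access control, where
$k$ is typically small, and Wang and Li~\cite{WaLi} proposed $k$ as its parameter.
We use three kinds of constraints. A \emph{not-equals} constraint requires two
steps to have different users. An \emph{at-most} constraint requires a set of five
steps, its \emph{scope}, to have at most three users in total. An \emph{at-least}
constraint requires its scope of five steps to have at least three users.

These constraints are \emph{user-independent}: they depend only on the partition
of $S$ induced by $\pi$. Cohen et al.~\cite{Cohen14} showed that the WSP with such
constraints is fixed-parameter tractable. Karapetyan, Gagarin and
Gutin~\cite{KGG} then introduced the \emph{Pattern Backtracking} (PB) algorithm,
which searches through partitions directly. It runs in time $O^*(B_k)$, where
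$B_k=k^{k-o(k)}$ is the $k$th Bell number and $O^*$ hides polynomial factors. They
count among its advantages that each branch can order the steps differently, and
they single out the branching heuristic for further research. Their evaluation uses
random instances with the three constraints above, from the generator of Cohen et
al.\ (see~\cite{Cohen16}). Karapetyan et al.~\cite{KPGG} later strengthened the
pruning and the heuristic, and studied the scaling of PB empirically.

Cohen et al.~\cite{Cohen14} and Gutin and Wahlstr\"om~\cite{GW} proved worst-case
lower bounds for user-independent constraints, assuming the Exponential Time
Hypothesis and its strong version, respectively. These hypotheses were refuted in
2026 (see~\cite{Gaspers}), and the bounds do not concern random instances in any
case. We know of no earlier proof of a lower bound for PB on this generator.

In this paper we find the exponent of the best heuristic. For $Z\subseteq S$, let
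$m(Z)$ be the number of at-most scopes contained in $Z$. Define
\begin{equation}\label{eq:beta}
 f(Z)=|Z|-2m(Z),\qquad
 \beta=\min_{(s_1,\dots,s_k)}\ \max_{0\le i\le k} f(\{s_1,\dots,s_i\}),
\end{equation}
where the minimum is over all orders of $S$. We call $\beta$ the \emph{barrier} of
the instance. Informally, each step can be placed in about $k$ ways and each at-most
scope forces two coincidences, so about $k^{f(Z)}$ partitions of $Z$ survive.

Suppose that there are $\lceil\Delta k\rceil$ at-most and $\lceil\Delta k\rceil$
at-least constraints, with $\Delta\ge1$ fixed, and $e$ not-equals constraints, with
$e/k\to\infty$ and $e=o(k^{3/2})$. We prove that, with high probability, every
heuristic generates at least $k^{\beta-o(k)}$ nodes, even with a lookahead of $o(k)$
steps, and that an order attaining~\eqref{eq:beta} generates at most
$k^{\beta+o(k)}$ nodes. Thus the exponent cannot be improved by adapting the order
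to the branch. Nor does it help to let the order depend on the authorisations or on
the other two kinds of constraints. This supports the empirical decision
in~\cite{KGG} to leave at-least constraints out of the heuristic.

Lower bounds for backtracking on random inputs go back to McDiarmid~\cite{McD} for
colouring, and to Chv\'atal and Szemer\'edi~\cite{CS} and Beame et al.~\cite{BKPS}
for satisfiability. Like much of that work, we use the sparsity of small
subinstances. We also use an adversary in the style of Pudl\'ak and
Impagliazzo~\cite{PI} that maintains a closed set, as in~\cite{AHI}. Sparsity alone
loses a constant factor in the exponent. To avoid this loss, our adversary has to
survive all the way to the barrier, well beyond the range of small subinstances,
while keeping the parts of its partition bounded in size. Its closure operation is
modelled on Hrushovski's predimension closure~\cite{Hr} and on uncrossing arguments
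from graph searching~\cite{BS}. The parts are kept small by a tree-matching lemma of
the kind proved by Bennett et al.~\cite{Bennett} and Roberts~\cite{Roberts}.

\section{Patterns, Search Trees and Random Instances}\label{sec:model}

A \emph{pattern} on $Z\subseteq S$ is a partition of $Z$ into \emph{blocks}, and it
is \emph{complete} if $Z=S$. A pattern is \emph{authorised} if its blocks can be
given distinct users, each authorised for the whole of their block. This is a
bipartite matching condition~\cite{KGG}. A pattern on $Z$ is \emph{eligible} if it
satisfies every constraint whose scope lies in $Z$, and \emph{valid} if it is
authorised and eligible. Restrictions of valid patterns are valid, and an instance
is satisfiable exactly when it has a valid complete pattern.

A \emph{search tree with lookahead $\ell$} has patterns as nodes and the empty
pattern as its root. A node $P$ on $Z$ may be \emph{discarded}, and become a leaf,
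only if there is a set $Y$ of at most $\ell$ steps such that no valid pattern on
$Z\cup Y$ extends $P$. At every other incomplete node, a step $s\notin Z$ is
selected. The children are obtained by adding $s$ to each block of $P$ in turn, or
by making $\{s\}$ a new block. There is no restriction on how $s$ is selected.

On an unsatisfiable instance, PB with any heuristic traverses such a tree with
$\ell=5$. This remains true if the matching test is run at every node, as
in~\cite{KPGG}. For upper bounds we only use that PB discards ineligible patterns.

The random instance follows~\cite{KGG}, and its ingredients are independent.
\begin{itemize}
\item There are $n=10k$ users. Each list $A(u)$ has a uniformly random size in
$\{1,\dots,\lceil k/2\rceil\}$ and is a uniformly random set of that size.
\item There are $e$ distinct not-equals pairs, chosen uniformly.
\item There are $c=\lceil\Delta k\rceil$ at-most and $c$ at-least constraints, whose
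scopes are independent uniformly random 5-sets.
\end{itemize}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$
as $k\to\infty$. Throughout, $\Delta\ge1$ is fixed and $k$ is large.

\begin{theorem}\label{th:main}
For all $\Delta\ge1$ and $\varepsilon>0$ there is a constant $D$ with the following
property. If $e\ge Dk$ and $e=o(k^{3/2})$, then w.h.p.\ the instance is
unsatisfiable and
\begin{enumerate}
\item[(a)] for every $\ell$, every search tree with lookahead $\ell$ has at least
$k^{\beta-\ell-\varepsilon k}$ nodes;
\item[(b)] PB generates at most $k^{\beta+\varepsilon k}$ nodes if every branch
follows a fixed order attaining the minimum in~\eqref{eq:beta}.
\end{enumerate}
\end{theorem}

The final experiment in~\cite{KGG} takes $\Delta\in\{1,1.2,1.4\}$ and makes $10\%$
of all pairs not-equals pairs, which gives $e\approx2.5k$ at $k=50$.
Theorem~\ref{th:main} does not cover a constant density as $k\to\infty$, and that
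regime is asymptotically trivial. In it, some at-most scope w.h.p.\ contains four
steps that must have pairwise different users, and selecting that scope first gives
a tree of constant size.

We prove part~(a) in Section~\ref{sec:lower}. Part~(b) and unsatisfiability are
proved in Section~\ref{sec:comparison}, and $\beta$ is estimated in
Section~\ref{sec:estimates}.

\section{The Lower Bound for Pattern Backtracking}\label{sec:lower}

Section~\ref{sec:random} collects the properties of the random instance that we
need. The rest of the argument is deterministic.

\subsection{Properties of Random Instances}\label{sec:random}

For $B\subseteq S$, put $\ov(B)=\sum_T\max\{|T\cap B|-1,0\}$, where $T$ runs over
the at-most scopes. Let $H(\sigma)=-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)$. There
are at most $\exp(kH(\sigma))$ sets of $\sigma k$ steps, and
$H(\sigma)\le\sigma(1+\ln(1/\sigma))$.

\begin{lemma}\label{lem:sparse}
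For every $\delta>0$ there is $\eta>0$ such that w.h.p.
\begin{enumerate}
\item[(i)] $\ov(B)\le(1+\delta)|B|$ whenever $|B|\le\eta k$;
\item[(ii)] at most $\delta k$ non-empty sets $B$ have $|B|\le1/\delta$ and
$\ov(B)\ge|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|B|=b=\sigma k>0$. A scope has $j$ steps in $B$ with probability at most
$\binom5j\sigma^j$, so
$\mathbb E\,\sigma^{-\ov(B)}\le(1+26\sigma)^c\le\exp(26(\Delta+1)b)$. By Markov's
inequality, for any $\theta\ge0$ the expected number of $b$-sets with
$\ov(B)\ge(1+\theta)b$ is at most $(C\sigma^\theta)^b$, where
$C=\exp(1+26(\Delta+1))$. For (i), take $\theta=\delta$ and choose $\eta$ with
$C\eta^\delta\le1/2$. Each term tends to $0$ and is at most $2^{-b}$, so the sum over
$1\le b\le\eta k$ tends to $0$. For (ii), taking $\theta=0$ shows that the expected
number of such sets is $O(1)$.\qed
\end{proof}

Let $\eta_0\le1/2$ be a value of $\eta$ for $\delta=1/7$. Since $4m(Z)\le\ov(Z)$, we
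have w.h.p.
\begin{equation}\label{eq:small}
 |Z|\ge\tfrac72\,m(Z)\quad\text{whenever }|Z|\le\eta_0k .
\end{equation}
Every order has a prefix of size $\lfloor\eta_0k\rfloor$, so w.h.p.\
$\beta\ge\eta_0k/3$.

Call $Z$ \emph{closed} if no at-most scope has exactly three or exactly four steps in
$Z$. Any set $Z$ can be \emph{closed up}: while such a scope exists, add its missing
steps one at a time. Completing a scope adds at most two steps and increases $m$ by
at least one. Hence $f$ never exceeds $f(Z)+1$ in the process, and the resulting
closed set $Z^*$ has $f(Z^*)\le f(Z)$. If $2m(Z^*)\ge k$, then every superset of
$Z^*$ has $f\le0$. The next lemma shows that this happens as soon as $f$ has returned
close to zero on a large set.

\begin{lemma}\label{lem:closed}
W.h.p.\ every closed set $Z$ with $|Z|\ge0.8k$ has $2m(Z)\ge k$. Moreover, for every
$\eta>0$ there is $\delta>0$ such that w.h.p.\ every closed set $Z$ with
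$|Z|\ge\eta k$ and $f(Z)\le\delta k$ has $2m(Z)\ge k$.
\end{lemma}
\begin{proof}
Fix $Z$ with $|Z|=\sigma k$. Up to an error of $O(1/k)$, a scope lies in $Z$ with
probability $\sigma^5$, and has at most two steps in $Z$ with probability
\[
 q=1-10\sigma^3+15\sigma^4-6\sigma^5=(1-\sigma)^3(1+3\sigma+6\sigma^2).
\]
Note that $q'=-30\sigma^2(1-\sigma)^2$.

Let $\sigma\ge0.8$, so that $q<0.058$. If $Z$ is closed and $2m(Z)<k\le c$, then more
than half of the scopes have at most two steps in $Z$. This has probability at most
$(2\sqrt{0.058})^c\le0.49^k$. A union bound over $2^k$ sets proves the first claim.

Now let $\eta\le\sigma\le0.8$, and take a bounded $z\ge1$ with $z\sigma^5+q\le1$. Apply
Markov's inequality to the variable that equals $z^{m(Z)}$ if $Z$ is closed and $0$
otherwise. As $c\ge k$, the probability that $Z$ is closed and
$m(Z)\ge(\sigma-\delta)k/2$ is $O\big((z\sigma^5+q)^kz^{-(\sigma-\delta)k/2}\big)$.
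By a union bound, and taking $\delta$ small, it suffices to choose $z$ so that
\[
 F(\sigma)=H(\sigma)+\ln(z\sigma^5+q)-\tfrac\sigma2\ln z
\]
is bounded above by a negative constant. We choose $z$ continuously on each of three
compact intervals and show that $F<0$ there.

For $\eta\le\sigma\le0.4$, take $z=(1-q)/\sigma^5$. Then
\[
 F=-(1-\sigma)\ln(1-\sigma)-\tfrac\sigma2\ln(10-15\sigma+6\sigma^2).
\]
The first term is at most $\frac\sigma2(2-\sigma)$. The function
$10-15\sigma+6\sigma^2-\exp(2-\sigma)$ decreases on $[0,0.4]$, and at $0.4$ it equals
$4.96-\exp(1.6)>0$. Hence $F<0$.

For $0.4\le\sigma\le0.6$ we have $0.317<q<0.683$. Take $z=q/(3\sigma^5)$, which meets
both conditions on $z$. Then
\[
 F=H(\sigma)+\tfrac{5\sigma}2\ln\sigma+\ln\tfrac43+\tfrac\sigma2\ln3
   +\big(1-\tfrac\sigma2\big)\ln q,
\]
so $F(0.4)<-0.04$. Its derivative is
\[
 \Big[\ln\big((1-\sigma)\sigma^{3/2}\big)+\tfrac52+\tfrac12\ln\tfrac3q\Big]
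 -\frac{1-\sigma/2}{1-\sigma}\cdot\frac{30\sigma^2}{1+3\sigma+6\sigma^2}.
\]
Both the bracket and the subtracted product increase on this interval. The bracket is
less than $1.95$ at $0.6$, and the product exceeds $2.02$ at $0.4$. Hence $F$
decreases.

For $0.6\le\sigma\le0.8$, take $z=1$. The function $\sigma^5+q$ first decreases and
then increases, and it is less than $0.4$ at both ends. Hence
$F\le\ln2+\ln0.4<0$.\qed
\end{proof}

\begin{lemma}\label{lem:auth}
For every fixed integer $L$, w.h.p.\ every pattern whose blocks have at most $L$ steps
is authorised.
\end{lemma}
\begin{proof}
W.h.p.\ at least $4k$ users have lists of size at least $k/4$. Condition on the list
sizes and fix $4k$ such users. We verify Hall's condition for every family of $j$
disjoint non-empty sets of size at most $L$.

Each of these users is authorised for a given such set with probability at least
$5^{-L}$. By Chernoff's bound, w.h.p.\ each of the $O(k^L)$ sets has at least
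$5^{-L}k$ authorised users. This settles the case $j\le5^{-L}k$.

For larger $j$, compare a list with the random set that contains each step
independently with probability $1/5$. That set has size at most $k/4$ with
probability at least $1/2$. By monotonicity, the list contains none of the $j$ sets
with probability at most $2(1-5^{-L})^j=\exp(-\Omega(k))$. Since $j\le k$, Hall's
condition can fail only if this happens for $3k$ of the users, which has probability
$\exp(-\Omega(k^2))$. There are at most $(k+1)^k$ families.\qed
\end{proof}

A family of at-most scopes is \emph{connected} if its intersection graph is connected.
Given an integer $t$, call a set of steps \emph{local} if it lies in the union of a
connected family of at most $2t+1$ at-most scopes.

\begin{lemma}\label{lem:local}
Let $t$ be fixed and $e=o(k^{3/2})$. Form $X\subseteq S$ by taking one step from each
local not-equals pair. Then w.h.p.
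\begin{enumerate}
\item[(i)] $|X|=o(k)$, and each at-most scope contains at most one step of $X$;
\item[(ii)] no at-least scope contains a local set of three steps;
\item[(iii)] each step shares a not-equals or at-least constraint with at most
$5\sqrt k$ other steps.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $j$, the expected number of connected families of $j$ scopes is $O(k)$.
Indeed, the scopes can be ordered so that each one after the first meets the union of
its predecessors, and it does so with probability $O(1/k)$. Let
$p=e/\binom k2=o(k^{-1/2})$. Then $\mathbb E|X|=O(kp)=o(\sqrt k)$. If two steps of $X$
share an at-most scope, then two distinct not-equals pairs lie in the union of a
connected family of at most $4t+3$ scopes. This has probability $O(kp^2)=o(1)$. The
probability that (ii) fails is $O(k\cdot c\cdot k^{-3})=o(1)$. Finally, a step lies in
$o(\sqrt k)$ not-equals and at-least constraints in expectation. By Chernoff's bound,
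w.h.p.\ every step lies in at most $\sqrt k$ of each kind, which gives (iii).\qed
\end{proof}

\subsection{Satisfying Constraints with Small Blocks}\label{sec:clusters}

A small surplus in Hall's condition allows the required coincidences to be arranged
in components of bounded size. Sharper statements of this kind are
known~\cite{Roberts}; we include a proof of the version that we need.

\begin{lemma}\label{lem:forest}
Let $t$ be a positive integer and $\mathcal F$ a finite family of sets, with
repetitions allowed. Suppose that any $j$ members have a union of size at least
$(1+1/t)j$. Then one can choose a pair of elements from each member so that the pairs
are distinct and form a forest whose components have at most $2t+2$ vertices.
\end{lemma}
\begin{proof}
By the max-flow min-cut theorem, there are weights $w(F,v)\ge0$, for
$v\in F\in\mathcal F$, that sum to $1+1/t$ at each member $F$ and to at most $1$ at
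each element $v$. Choose them with minimal support. The support is a bipartite forest,
since shifting weight around a cycle would remove an edge. Each member has at least
two neighbours in it. Root every tree at an element, so that each member has a parent
and at least one child.

Call a member with exactly one child a \emph{link}, and choose its parent and its child
as its pair. For any other member, choose two of its children. The pairs are the ends
of two-edge paths with distinct midpoints in a forest. Hence they are distinct and
form a forest.

Let $a(v)$ be the number of links reachable from the element $v$ by descending through
links only. We claim that the total weight between $v$ and its children is at least
$a(v)/t$. Argue upwards from the leaves. If $F$ is a link with parent $v$ and child
$v'$, then $w(F,v')\le1-a(v')/t$ by induction, so $w(F,v)\ge(1+a(v'))/t$. Summing over
these links proves the claim, and so $a(v)\le t$.

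The pairs of the links therefore form components with at most $t+1$ vertices. Every
other pair joins the topmost elements of two such components. An element has at most
one parent, so each component meets at most one such pair.\qed
\end{proof}

\subsection{Stable Sets}\label{sec:stable}

We now fix the constants for Theorem~\ref{th:main}(a). Let $\delta_0$ be given by
Lemma~\ref{lem:closed} for $\eta=\eta_0$, and put
$\gamma=\min\{\delta_0,\eta_0/4,\varepsilon/4\}$. Choose an integer $t\ge4$ with
$2(\Delta+1)/t\le\gamma/2$, and put $L=(2t+2)(\lceil2/\gamma\rceil+1)$. Assume that
\eqref{eq:small} and the conclusions of Lemmas~\ref{lem:closed}--\ref{lem:local} hold
for these constants. With $X$ as in Lemma~\ref{lem:local}, define
\[
 g(Z)=|Z\setminus X|-2(1+1/t)\,m(Z),\qquad h=\lfloor\beta-\gamma k\rfloor-1 .
\]
Then $f-\gamma k\le g\le f$ and $h>0$. Adding a step increases $g$ by at most $1$. The
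function $g$ is submodular, because $m(Y\cup Z)+m(Y\cap Z)\ge m(Y)+m(Z)$.

A \emph{low path} is an increasing sequence of sets, each adding at most one step to
the previous one, on all of which $g\le h$. In particular, $f<\beta$ along a low path.
A set $Z$ is \emph{stable} if $g(Z)\le h$ and no low path from $Z$ ends at a set with
a smaller value of $g$.

\begin{lemma}\label{lem:empty}
The empty set is stable.
\end{lemma}
\begin{proof}
Suppose first that $|Z|\le\eta_0k$. By~\eqref{eq:small}, the union of the scopes inside
$Z$ has at least $\frac72m(Z)$ steps. At most $m(Z)$ of them are in $X$, by
Lemma~\ref{lem:local}(i). As $t\ge4$, it follows that $g(Z)\ge0$.

Now suppose that a low path leads from $\emptyset$ to a set $Z$ with $g(Z)<0$. Then
$|Z|>\eta_0k$ and $f(Z)<\gamma k$. Continue by closing up $Z$ to $Z^*$. During this
stage $f<\gamma k+1<\beta$. Lemma~\ref{lem:closed} gives $2m(Z^*)\ge k$, so $f\le0$
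while the remaining steps are added in any order. We have obtained an order of $S$
with $f<\beta$ on every prefix, contrary to~\eqref{eq:beta}.\qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $Z$ be stable, $g(Z)\le h-1$ and $s\notin Z$. Then there is a stable set
$Z'\supseteq Z\cup\{s\}$ such that $g(Z')\le g(Z)+1$ and
\begin{equation}\label{eq:hall}
 g(Y)\ge g(Z)\quad\text{whenever }Z\subseteq Y\subseteq Z'.
\end{equation}
\end{lemma}
\begin{proof}
We have $g(Z\cup\{s\})\le g(Z)+1\le h$. Among the ends of low paths from $Z\cup\{s\}$,
let $Z'$ minimise $g$. Then $Z'$ is stable and $g(Z')\le g(Z)+1$. There is a low path
$Z=Z_0,Z_1,\dots,Z_r=Z'$. Let $Y$ minimise $g$ among the sets between $Z$ and $Z'$. By
submodularity and the choice of $Y$,
\[
 g(Z_i\cap Y)\le g(Z_i)+g(Y)-g(Z_i\cup Y)\le g(Z_i)\le h .
\]
Thus the sets $Z_i\cap Y$ form a low path from $Z$ to $Y$. Since $Z$ is stable,
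$g(Y)\ge g(Z)$.\qed
\end{proof}

\begin{lemma}\label{lem:cluster}
For $Z$ and $Z'$ as in Lemma~\ref{lem:step}, the set $Z'\setminus Z$ can be partitioned
into \emph{clusters} of at most $2t+2$ steps so that
\begin{enumerate}
\item[(i)] no cluster contains a not-equals pair or three steps of an at-least scope;
\item[(ii)] any pattern on $Z'$ that keeps each cluster within one block satisfies all
at-most constraints whose scopes lie in $Z'$ but not in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal F$ contain two copies of $T\setminus(Z\cup X)$ for each at-most scope $T$
that lies in $Z'$ but not in $Z$. For any $j$ such scopes, let $Y$ be their union with
$Z$. Then $m(Y)\ge m(Z)+j$, and \eqref{eq:hall} gives
$|Y\setminus(Z\cup X)|\ge2(1+1/t)j$. So Lemma~\ref{lem:forest} applies to $\mathcal F$.
Take as clusters the components of the resulting forest, and make every other step of
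$Z'\setminus Z$ a singleton cluster.

Each scope in question contains two distinct pairs of the forest. If both pairs lie
within blocks, its five steps meet at most three blocks. This proves (ii). A cluster
with more than one step is local and avoids $X$, so (i) follows from the definition of
$X$ and Lemma~\ref{lem:local}(ii).\qed
\end{proof}

\subsection{The Adversary}\label{sec:adversary}

\begin{proof}[of Theorem~\ref{th:main}(a)]
Fix a search tree with lookahead $\ell$. We may assume that
$\beta-\ell-\varepsilon k>0$. An adversary walks down from the root. It holds a stable
set $Z$ and a pattern $P$ on $Z$ that extends the pattern at the current node.
Initially $Z=\emptyset$, which is stable by Lemma~\ref{lem:empty}. If the node selects a
step of $Z$, the adversary moves to the child that agrees with $P$. If it selects a step
$s\notin Z$, the adversary first performs a \emph{phase}, and then moves in the same way.

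In a phase, $Z$ is replaced by the set $Z'$ of Lemma~\ref{lem:step}, and $Z'\setminus Z$
is split into clusters by Lemma~\ref{lem:cluster}. Every cluster that does not contain
$s$ becomes a new block of $P$. The cluster $K$ containing $s$ is treated as follows.
\begin{itemize}
\item In each of the first $\lceil\gamma k\rceil$ phases, $K$ becomes a new block, called
a \emph{host}.
\item In each later phase, $K$ is added to an \emph{available} host. A host is available
if fewer than $\lceil2/\gamma\rceil$ clusters have been added to it, and none of its steps
shares a not-equals or at-least constraint with a step of $K$.
\end{itemize}
There are at most $k$ phases, so the first condition excludes at most $\gamma k/2$ hosts.
The second excludes $O(\sqrt k)$ hosts, by Lemma~\ref{lem:local}(iii). Hence at least
$\gamma k/3$ hosts are available. Every host contains the step that was selected when it
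was created, and that step belongs to the pattern at the current node. Different hosts
therefore lead to different children.

The pattern $P$ is always valid. Its blocks have at most $L$ steps, so it is authorised by
Lemma~\ref{lem:auth}. It satisfies the at-most constraints inside $Z$ by
Lemma~\ref{lem:cluster}(ii). By Lemma~\ref{lem:cluster}(i) and the choice of hosts, no
block contains a not-equals pair or three steps of an at-least scope. The latter means
that every at-least scope inside $Z$ meets at least three blocks.

After $i$ phases we have $0\le g(Z)\le i$, by Lemma~\ref{lem:step}. So a further phase is
possible whenever $i\le h-1$. Also $Z\ne S$, because $g(S)\le k-2c<0$, and so the current
node is incomplete.

Suppose that $i\le h-\ell$, and let $Y$ be any set of at most $\ell$ steps. At most $\ell$
further phases, in which every cluster becomes a new block, extend $P$ to a valid pattern
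on a set containing $Z\cup Y$. Therefore the current node cannot be discarded.

It follows that, whichever hosts it chooses, the adversary completes $h-\ell$ phases. All
but the first $\lceil\gamma k\rceil$ of them offer at least $\gamma k/3$ different
children. The number of nodes is thus at least
\[
 (\gamma k/3)^{\,h-\ell-\lceil\gamma k\rceil}
 \ \ge\ k^{\beta-\ell-2\gamma k-o(k)}\ \ge\ k^{\beta-\ell-\varepsilon k}.
\]
This completes the proof.\qed
\end{proof}

\section{Comparison of Fixed and Dynamic Orders}\label{sec:comparison}

We now show that a fixed order matches the lower bound. The not-equals constraints are
needed here to exclude very large blocks.

\begin{lemma}\label{lem:count}
For every $0<\delta<1$ there is $D$ such that, if $e\ge Dk$, the following holds w.h.p.
For every $Z\subseteq S$, at most $45^c\,k^{f(Z)+3\delta k}$ patterns on $Z$ satisfy the
at-most and not-equals constraints inside $Z$. For $Z=S$ there is no such pattern.
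\end{lemma}
\begin{proof}
Take $\eta$ from Lemma~\ref{lem:sparse} and put $D=2/\eta^2$. A given set of more than
$\eta k$ steps contains no not-equals pair with probability at most
$\exp(-\eta^2e/2)\le\exp(-k)$. By a union bound, w.h.p.\ the patterns in question have no
block with more than $\eta k$ steps.

Let $P$ be such a pattern on $Z$. In each at-most scope inside $Z$, choose two distinct
pairs of steps, each pair lying within a block. These pairs form a multigraph $M$ on $Z$
with $2m(Z)$ edges. There are at most $45^c$ possible multigraphs. Every component $K$ of
$M$ lies within a block, so $|K|\le\eta k$. The number $m_K$ of its edges is at most
$\ov(K)$, and
\[
 \sum_K\big(|K|-m_K\big)=f(Z).
\]
Call $K$ \emph{light} if $\ov(K)<|K|$. A light component contributes at least $1$ to this
sum. Any other component contributes at least $-\delta|K|$, by
Lemma~\ref{lem:sparse}(i). So the number of light components is at most $f(Z)+\delta k$.
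For $Z=S$ this bound is negative, since $f(S)\le-k$, and hence $P$ cannot exist.

At most $\delta k$ components have more than $1/\delta$ steps. By
Lemma~\ref{lem:sparse}(ii), at most $\delta k$ of the smaller ones are not light. Thus $M$
has at most $f(Z)+3\delta k$ components. Finally, $P$ is determined by $M$ and a partition
of its components.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b) and of unsatisfiability]
Apply Lemma~\ref{lem:count} with $\delta=\min\{\varepsilon/4,1/2\}$. No complete pattern is
eligible, so the instance is unsatisfiable. In an order attaining~\eqref{eq:beta}, each
prefix has at most $45^ck^{\beta+3\delta k}$ eligible patterns. There are $k$ proper
prefixes, and each pattern has at most $k$ children. So PB generates at most
$1+k^2\,45^ck^{\beta+3\delta k}\le k^{\beta+\varepsilon k}$ nodes.\qed
\end{proof}

An optimal order is cheap to find in comparison with the search itself. Put
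$b(\emptyset)=0$ and $b(Z)=\max\{f(Z),\min_{s\in Z}b(Z\setminus\{s\})\}$. Then
$\beta=b(S)$, and the table of $b$ yields an optimal order in time and space $O^*(2^k)$.
Letting $\varepsilon$ tend to zero slowly in Theorem~\ref{th:main} gives the following.

\begin{corollary}\label{cor:exact}
Let $\Delta\ge1$ be fixed, $e/k\to\infty$, $e=o(k^{3/2})$ and $\ell=o(k)$. W.h.p.\ the
smallest search tree with lookahead $\ell$ has $k^{\beta+o(k)}$ nodes. PB attains this size
with a fixed order that is computed from the at-most constraints alone in time $O^*(2^k)$.
\end{corollary}

The factor $k^{\Theta(k)}$ is the cost of assigning steps one at a time, and is not
inherent in the instances. To see this, we use the standard method of branching on
equalities inside a violated constraint (compare~\cite{JL}).

\begin{proposition}\label{prop:merge}
Under the assumptions of Theorem~\ref{th:main}, w.h.p.\ the instance can be refuted in
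time $O^*(6^k)$ and polynomial space.
\end{proposition}
\begin{proof}
Start with the partition of $S$ into singletons. If a block contains a not-equals pair,
abandon the branch. Otherwise, by Lemma~\ref{lem:count}, some at-most scope meets at least
four blocks. Take four of these blocks and branch on the six ways of merging two of them.
Any valid complete pattern that coarsens the current partition also coarsens one of the six
new partitions. The recursion has depth less than $k$, and every branch is eventually
abandoned.\qed
\end{proof}

\section{Estimates of the Barrier}\label{sec:estimates}

Changing one scope changes $\beta$ by at most $2$. By the bounded differences inequality,
w.h.p.\ $\beta$ is within $O(\sqrt{k\ln k})$ of its mean. The exponent in
Corollary~\ref{cor:exact} is therefore essentially the same for almost all instances with
given $k$ and $\Delta$. We estimate it by the methods used for contagious sets in random
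graphs~\cite{FKR}.

\begin{proposition}\label{prop:beta}
For fixed $1\le\Delta\le1.4$, w.h.p.\ $0.009k\le\beta\le0.1k$. For every sufficiently large
fixed $\Delta$, w.h.p.
\[
 \frac{k}{21\sqrt\Delta\,\ln\Delta}\ \le\ \beta\ \le\ \frac{k}{2\sqrt\Delta}.
\]
\end{proposition}
\begin{proof}
For the lower bounds, fix constants $\sigma$ and $\mu$. The expected number of sets of
$\lfloor\sigma k\rfloor$ steps that contain at least $\mu k$ at-most scopes is at most
$\exp(kE+o(k))$, where
\[
 E=H(\sigma)+\mu\big(1+\ln(\Delta\sigma^5/\mu)\big).
\]
Every order has a prefix of this size. So if $E<0$, then w.h.p.\
$\beta\ge(\sigma-2\mu)k-1$.

For $\Delta\le1.4$, take $\sigma=0.07$ and $\mu=0.0304$. Then $E<0.254-0.257<0$ and
$\sigma-2\mu=0.0092$. For large $\Delta$, take $\sigma=1/(20\sqrt\Delta)$,
$\theta=1/\ln\Delta$ and $\mu=(1-\theta)\sigma/2$. Then $\sigma-2\mu=\theta\sigma$, and
\[
 E/\sigma\le1+\theta\ln(1/\sigma)+\tfrac{1-\theta}2\big(1-\ln(200(1-\theta))\big).
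\]
The right-hand side tends to $2-\frac12\ln200<0$ as $\Delta\to\infty$.

For the upper bounds, let $Z$ contain each step independently with probability $\sigma_0$,
and close it up to $Z^*$. If $|Z^*|\ge0.8k$, then $2m(Z^*)\ge k$ by Lemma~\ref{lem:closed}.
Listing $Z$, then the steps added in closing up, and then the rest shows that
$\beta\le|Z|+1=\sigma_0k+o(k)$.

It remains to choose $\sigma_0$ so that w.h.p.\ $|Z^*|\ge0.8k$. For fixed $r$, the
radius-$r$ neighbourhood of a step converges in distribution to a tree in which each step
has $\mathrm{Poisson}(5\Delta)$ child scopes, each with four new steps. The neighbourhoods
of two steps are asymptotically independent. A step belongs to $Z^*$ if it belongs to $Z$,
or if three of the four other steps of a child scope belong to $Z^*$. By Chebyshev's
inequality, w.h.p.\ $|Z^*|\ge(\sigma_r-o(1))k$, where
\[
 \sigma_{i+1}=1-(1-\sigma_0)\exp\big(-\Delta(20\sigma_i^3-15\sigma_i^4)\big).
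\]
This sequence is increasing, so it converges to a fixed point of the recurrence. It
eventually exceeds $0.8$ provided that
\[
 \psi(\sigma):=\ln(1-\sigma)+\Delta(20\sigma^3-15\sigma^4)>\ln(1-\sigma_0)
 \quad\text{for all }0\le\sigma\le0.8 .
\]
For $\Delta=1$, the minimum of $\psi$ on this interval is at the root
$\sigma\approx0.1523$ of $60\sigma^2(1-\sigma)^2=1$, and it exceeds $-0.103$. As $\psi$
increases with $\Delta$, the choice $\sigma_0=0.099$ works for all $\Delta\ge1$. We also have
$\psi(\sigma)\ge-2.02\sigma+8\Delta\sigma^3>-0.4/\sqrt\Delta$ on the interval, so
$\sigma_0=0.4/\sqrt\Delta$ works too.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On sparse random instances in the range of Corollary~\ref{cor:exact}, finding the branching
heuristic with the best exponent is equivalent to finding an order of the steps that
minimises the maximum of $|Z|-2m(Z)$ over its prefixes, up to $o(k)$. For the three ratios
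$\Delta$ used in~\cite{KGG}, the optimal search tree then has between $B_k^{\,0.009-o(1)}$
and $B_k^{\,0.1+o(1)}$ nodes. A single-exponential bound is out of reach of every heuristic,
but follows from a change in the branching scheme.

These statements are asymptotic. The factor $k^{o(k)}$ absorbs every single-exponential
gain, and such gains can be decisive for $k$ near $50$. The lower bound also does not cover
solvers that learn no-goods.

We have not determined whether $\mathbb E\beta/k$ converges, or whether an order with the
optimal exponent can be found in polynomial time. It would also be interesting to know the
exponent of the particular heuristic of~\cite{KGG}, and to extend Theorem~\ref{th:main} to
$\Delta<1$, to small constant values of $e/k$, and to $e$ beyond $k^{3/2}$.

\begin{thebibliography}{99}

\bibitem{AHI} Alekhnovich, M., Hirsch, E.A., Itsykson, D.: Exponential lower bounds for the
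running time of DPLL algorithms on satisfiable formulas. J. Autom. Reason. 35, 51--72 (2005)

\bibitem{BKPS} Beame, P., Karp, R., Pitassi, T., Saks, M.: The efficiency of resolution and
Davis--Putnam procedures. SIAM J. Comput. 31(4), 1048--1075 (2002)

\bibitem{Bennett} Bennett, P., Bonacina, I., Galesi, N., Huynh, T., Molloy, M., Wollan, P.:
Space proof complexity for random 3-CNFs. Inf. Comput. 255, 165--176 (2017)

\bibitem{BS} Bienstock, D., Seymour, P.: Monotonicity in graph searching. J. Algorithms
12(2), 239--245 (1991)

\bibitem{CS} Chv\'atal, V., Szemer\'edi, E.: Many hard examples for resolution. J. ACM 35(4),
759--768 (1988)

\bibitem{Cohen14} Cohen, D., Crampton, J., Gagarin, A., Gutin, G., Jones, M.: Iterative plan
construction for the workflow satisfiability problem. J. Artif. Intell. Res. 51, 555--577
(2014)

\bibitem{Cohen16} Cohen, D., Crampton, J., Gagarin, A., Gutin, G., Jones, M.: Algorithms for
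the workflow satisfiability problem engineered for counting constraints. J. Comb. Optim. 32
(2016). arXiv:1504.02420

\bibitem{FKR} Feige, U., Krivelevich, M., Reichman, D.: Contagious sets in random graphs.
Ann. Appl. Probab. 27(5), 2675--2697 (2017)

\bibitem{Gaspers} Gaspers, S.: A refutation of \#ETH via Ring CSPs, and its algorithmic
consequences. arXiv:2612.34699 (2026)

\bibitem{GW} Gutin, G., Wahlstr\"om, M.: Tight lower bounds for the workflow satisfiability
problem based on the strong exponential time hypothesis. Inf. Process. Lett. 116(3),
223--226 (2016)

\bibitem{Hr} Hrushovski, E.: A new strongly minimal set. Ann. Pure Appl. Logic 62(2),
147--166 (1993)

\bibitem{JL} Jonsson, P., Lagerkvist, V.: Lower bounds and faster algorithms for equality
constraints. In: IJCAI 2020, pp. 1784--1790 (2020)

\bibitem{KGG} Karapetyan, D., Gagarin, A., Gutin, G.: Pattern backtracking algorithm for the
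workflow satisfiability problem with user-independent constraints. In: FAW 2015. LNCS,
vol. 9130, pp. 138--149. Springer (2015). arXiv:1412.7834

\bibitem{KPGG} Karapetyan, D., Parkes, A.J., Gutin, G., Gagarin, A.: Pattern-based approach
to the workflow satisfiability problem with user-independent constraints. J. Artif. Intell.
Res. 66 (2019). arXiv:1604.05636

\bibitem{McD} McDiarmid, C.: Determining the chromatic number of a graph. SIAM J. Comput.
8(1), 1--14 (1979)

\bibitem{PI} Pudl\'ak, P., Impagliazzo, R.: A lower bound for DLL algorithms for $k$-SAT.
In: SODA 2000, pp. 128--136 (2000)

\bibitem{Roberts} Roberts, A.: Tree matchings. arXiv preprint (2016)

\bibitem{WaLi} Wang, Q., Li, N.: Satisfiability and resiliency in workflow authorization
systems. ACM Trans. Inf. Syst. Secur. 13(4), article 40 (2010)

\end{thebibliography}
\end{document}
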